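\documentclass[11pt]{article}

\usepackage{latexsym}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\pf}{\noindent\textbf{Proof}. }
\newcommand{\epf}{\hfill $\Box$\medskip}

\begin{document}

\title{A Finite Perturbation Analysis of the Weighted Linear Least Squares
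Problem: Inapproximability of the Mixed Accuracy Radius and Estimation of
the Componentwise One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the finite counterparts of the mixed and componentwise
condition numbers of the $m\times n$ weighted linear least squares problem.
They are the accuracy radii: the smallest relative perturbations of the entries
of the data that cause a relative error $1/2$ or a loss of rank. We prove that
the mixed radius, and the radius of a single solution component, are NP-hard to
approximate within the factor $2^{\pi(m,n)}$ for every polynomial $\pi$. For
square systems, a factor $O(n)$ is attainable. The hard instances are sparse and
consistent and have mixed condition number at most $5$, but their entries, or
equivalently their weights, have an exponentially wide range. In contrast, when
the solution has no zero component, the componentwise radius of the whole
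solution is within a factor $O(n)$ of the distance to a complex ill-posed
problem, and a randomized polynomial time algorithm estimates it within a factor
$O(mn^2)$. Finally, for diagonal weights, when the solution and the residual have
no zero component, we show that first order error estimates are valid up to
perturbations of order $\kappa^{-2}$, where $\kappa$ is the componentwise
condition number of the solution and residual together. An example shows that
this order cannot be improved.
\end{abstract}

\section{Introduction} \label{secIntro}

This paper asks how much the data of a weighted linear least squares problem can
be perturbed before the solution loses its accuracy, and whether this amount can
be computed.

Let $A\in\R^{m\times n}$ have full column rank, let $\bb\in\R^m$, and let $W$ be
symmetric and positive definite. The solution $\bx$ of
\begin{equation} \label{eqnWLS}
\min_{\bx\in\R^n}\ (A\bx-\bb)^\T W(A\bx-\bb)
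\end{equation}
and the weighted residual $\bd=W(\bb-A\bx)$ satisfy the augmented system
\begin{equation} \label{eqnAug}
G\bz=\begin{bmatrix}\bb\\ \mathbf{0}\end{bmatrix},\qquad
G=\begin{bmatrix}W^{-1}&A\\ A^\T&0\end{bmatrix},\quad
\bz=\begin{bmatrix}\bd\\ \bx\end{bmatrix}.
\end{equation}
In regression, the data are recorded to a few significant digits, and one wants
to know whether the size and the sign of a coefficient survive this rounding. In
interior point methods, the same question arises with weights that differ by many
orders of magnitude.

We call $(\tilde A,\tilde\bb)$ an \emph{$\epsilon$-perturbation} if
$|\tilde A-A|\le\epsilon|A|$ and $|\tilde\bb-\bb|\le\epsilon|\bb|$, entry by
entry. The matrix $W$ is kept fixed, and tildes mark the quantities of the
perturbed problem. For a matrix $L$ with $n$ rows, the worst mixed and
componentwise errors in $L^\T\bx$ are
\[
\mathcal{E}_\infty(\epsilon)=\sup
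\frac{\|L^\T(\tilde\bx-\bx)\|_\infty}{\|L^\T\bx\|_\infty},\qquad
\mathcal{E}_c(\epsilon)=\sup\max_i
\frac{|(L^\T(\tilde\bx-\bx))_i|}{|(L^\T\bx)_i|}.
\]
The suprema are over all $\epsilon$-perturbations, the denominators are assumed
nonzero, and both errors are $\infty$ if some $\tilde A$ is rank deficient. The
relative condition numbers $\mathcal{K}_\infty$ and $\mathcal{K}_c$ are the limits
of $\mathcal{E}_\infty(\epsilon)/\epsilon$ and $\mathcal{E}_c(\epsilon)/\epsilon$
as $\epsilon\to0$. They do not say how small $\epsilon$ must be. We therefore
introduce the following quantities.

\begin{definition}
The mixed and componentwise accuracy radii are
\[
\delta_\infty=\sup\{\epsilon:\ \mathcal{E}_\infty(\epsilon)<1/2\},\qquad
\delta_c=\sup\{\epsilon:\ \mathcal{E}_c(\epsilon)<1/2\}.
\]
An algorithm approximates a radius $\delta$ within the factor $\gamma$ if, from
rational data written in binary, it computes $\hat\delta$ with
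$\hat\delta\le\delta\le\gamma\hat\delta$.
\end{definition}

We now recall the related work. Componentwise bounds for least squares were
derived from the augmented system by Arioli, Duff and de Rijk \cite{ADR89} and
Bj\"orck \cite{Bjorck91}. Exact condition numbers were given by Cucker, Diao and
Wei \cite{CDW07} and, for linear functions of the solution, by Baboulin and
Gratton \cite{BG09}. Diao, Liang and Qiao \cite{DLQ17} obtained
$\mathcal{K}_\infty$ and $\mathcal{K}_c$ for (\ref{eqnWLS}), with cheaper upper
bounds. They found experimentally that these bounds are tight and that the
condition numbers predict the observed errors. Their paper is our starting point.

For square matrices, the finite theory is well developed. Computing the
componentwise distance to singularity is NP-hard \cite{PR93}, and so is computing
exact bounds on the solution \cite{RK95}. However, Rump \cite{Rump99a} showed that
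a spectral radius determines this distance within a factor $O(n)$, and Zhang
\cite{Zhang26} recently reduced the factor to $n$. For least squares, Rump
\cite{Rump99b} showed that an ill-conditioned problem need not be componentwise
near a real ill-posed one. \v{C}ern\'y, Antoch and Hlad\'{\i}k \cite{CAH13} proved
that basic questions about the set of least squares solutions are intractable for
prescribed data intervals. Fu \cite{Fu97} proved inapproximability of the real
structured singular value, where the structure of the perturbation is part of the
input. Moitra and Rohatgi \cite{MR22} studied the complexity of changing the sign
of a coefficient by deleting observations. These results leave open whether least
squares has an analogue of Rump's theorem, that is, an efficiently computable
quantity that gives the order of magnitude of the accuracy radius.

We show that the answer depends on how the error is measured. Our main result,
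Theorem~\ref{thmHard}, is that for $L=I_n$ and for $L=\be_1$ it is NP-hard to
distinguish between the cases
\[
\mathcal{E}_\infty(\epsilon)\le5\epsilon\ \hbox{ for all }\epsilon\le1/2
\qquad\hbox{and}\qquad
\mathcal{E}_\infty(2^{-N})>2^N .
\]
Here $N$ can be any polynomial in the dimensions. Thus, unless P $=$ NP, no
efficiently computable condition number or error bound determines $\delta_\infty$
even within an exponential factor. The instances have $W=I_m$ and entries of
exponentially wide range, and they keep full rank under every perturbation of size
less than $1$.

The stronger requirement that \emph{every} component be accurate turns out to be
tractable. For $L=I_n$, any $W$, and a solution without zero components,
Theorems~\ref{thmComp} and~\ref{thmEst} characterize $\delta_c$ within a factor
$O(n)$ and approximate it within a factor $O(mn^2)$ in randomized polynomial time.
If $W$ is diagonal and the residual also has no zero component,
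Theorem~\ref{thmAug} gives an explicit range of validity for the first order
theory. It also limits the overestimation in the upper bounds of
\cite{ADR89,Bjorck91,DLQ17}.

Section~\ref{secDet} collects the tools. The two radii are analyzed in
Section~\ref{secRadii}, and the estimator is given in Section~\ref{secEst}.
Section~\ref{secAug} treats the augmented system, and Section~\ref{secEx} works
out an example.

\section{Determinantal Techniques} \label{secDet}

We first settle the square case for comparison. For a nonsingular
$B\in\R^{n\times n}$ and $E\ge0$, let $\sigma(B,E)$ be the least $\epsilon$ such
that $B+\Delta$ is singular for some $|\Delta|\le\epsilon E$. With $\rho$ denoting
the spectral radius,
\begin{equation} \label{eqnRump}
\frac{1}{\rho(|B^{-1}|E)}\le\sigma(B,E)\le\frac{n}{\rho(|B^{-1}|E)} .
\end{equation}
This is \cite[Corollary 4.2]{Zhang26}. It was proved in \cite{Rump99a} with
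$(3+2\sqrt2)n$ in place of $n$.

\begin{lemma} \label{lemSquare}
If $m=n$, then $\delta_\infty$ can be approximated within a factor $O(n)$ in
polynomial time.
\end{lemma}

\pf
Let $\omega=\|L^\T\bx\|_\infty/2$. For each column $\bl$ of $L$ and each sign,
consider
\[
\det\begin{bmatrix}\tilde A&\tilde\bb\\ \bl^\T&\bl^\T\bx\pm\omega\end{bmatrix}
=\det(\tilde A)\,(\bl^\T\bx\pm\omega-\bl^\T\tilde\bx).
\]
The set of $\epsilon$-perturbations is compact and connected. Hence
$\mathcal{E}_\infty(\epsilon)<1/2$ if and only if $\tilde A$ and all these
bordered matrices are nonsingular on that set. So $\delta_\infty$ is the least of
their distances to singularity, with the last rows unperturbed, and
(\ref{eqnRump}) applies to each distance. \epf

For $m>n$, Cramer's rule produces polynomials that are quadratic in the data. We
need two classical facts about polynomials. For a polynomial $P$ in $s$ variables,
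let $P^{(j)}$ be its homogeneous part of degree $j$, and let $\|P\|$ be the maximum
of $|P|$ on the unit polydisc $\{\theta\in\C^s:\|\theta\|_\infty\le1\}$. By
Cauchy's estimate, no coefficient of $P$ exceeds $\|P\|$ in modulus.

\begin{lemma} \label{lemComplex}
If $P$ is homogeneous of degree $j$, then $\|P\|\le2^j\max_{[-1,1]^s}|P|$.
\end{lemma}

\pf
For $\theta$ in the polydisc, $\mathrm{Re}(e^{\mathrm{i}t}\theta)$ lies in
$[-1,1]^s$. The Fourier coefficient of $e^{\mathrm{i}jt}$ in
$P(\mathrm{Re}(e^{\mathrm{i}t}\theta))$ is $2^{-j}P(\theta)$. \epf

The next lemma is a consequence of an inequality of Mahler \cite{Mahler62}.

\begin{lemma} \label{lemMahler}
Let $P\ne0$ be homogeneous of degree $j\ge1$ and of degree at most $2$ in each
variable. If $\theta_1,\dots,\theta_s$ are independent and uniform on the unit
circle, then $|P(\theta)|\ge(2es)^{-j}\|P\|$ with probability at least
$1/(1+\ln 2s)$.
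\end{lemma}

\pf
By Jensen's formula, the geometric mean of $|c_0+c_1t+c_2t^2|$ on the unit circle
is at least $\max\{|c_0|,|c_1|/2,|c_2|\}$. Applying this to one variable at a time
gives $\mathrm{E}\ln|P(\theta)|\ge\ln|c|-j\ln2$ for every nonzero coefficient $c$ of
$P$. There are at most $s^j$ monomials, so some coefficient has
$|c|\ge s^{-j}\|P\|$. Thus $Y=j^{-1}\ln(\|P\|/|P(\theta)|)$ is nonnegative and has
mean at most $\ln2s$. Apply Markov's inequality at the level $1+\ln2s$. \epf

From now on, $s$ is the number of nonzero entries of $[A\ \bb]$. For
$\theta\in\C^s$, we obtain $[\tilde A\ \tilde\bb]$ by multiplying each of these
entries by its own factor $1+\theta_i$. Let $A_k$ be $A$ with its $k$th column
replaced by $\bb$. When $\bx$ has no zero component, define
\[
P_0(\theta)=\frac{\det(\tilde A^\T W\tilde A)}{\det(A^\T WA)},\qquad
P_k(\theta)=\frac{\det(\tilde A^\T W\tilde A_k)}{\det(A^\T WA_k)},\quad
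k=1,\dots,n .
\]
Then $P_k(0)=1$ and $\tilde x_k/x_k=P_k/P_0$. Each of these polynomials has total
degree at most $2n$, and degree at most $2$ in the group of variables belonging to
any one column of $[A\ \bb]$. For $k\ge1$, the polynomial $P_k$ is affine in the
variables of column $k$. This last property gives the following growth estimate.

\begin{lemma} \label{lemGrowth}
Suppose that $\bx$ has no zero component, $L=I_n$ and $\epsilon<\delta_c$. If
$\theta\in[-\epsilon,\epsilon]^s$ is supported in $i$ columns of $[A\ \bb]$, then
$0<P_0(\theta)\le6^i$ and $0<P_k(\theta)\le\frac32\,6^i$ for $k=1,\dots,n$.
\end{lemma}

\pf
On $[-\epsilon,\epsilon]^s$, we have $P_0>0$ and $1/2<P_k/P_0<3/2$, so it suffices
to bound $P_0$. It does not depend on the column $\bb$. Write
$\theta=\theta'+\theta''$, where $\theta''$ is the part in a column $k\le n$. The
function $t\mapsto P_k(\theta'+t\theta'')$ is affine and positive on $[-1,1]$, so
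$P_k(\theta)\le2P_k(\theta')$. Therefore
\[
P_0(\theta)\le2P_k(\theta)\le4P_k(\theta')\le6P_0(\theta'),
\]
and the lemma follows by induction on $i$. \epf

\section{Accuracy Radii for the Weighted Least Squares Problem} \label{secRadii}

\subsection{The mixed radius}

We reduce from the NP-complete problem 3-SAT \cite{GJ79}. The idea is to make one
component of the solution the regression coefficient of a vector $\bg$ on a vector
$\bff$, where both are outputs of the same perturbed triangular system. The vector
$\bg$ can be large only if the perturbation selects a literal in every clause. The
vector $\bff$ is large when the selected literals are inconsistent.

Consider a formula with $n_0$ variables and $q\ge2$ clauses, where clause $c$
consists of the literals $\ell(c,1),\ell(c,2),\ell(c,3)$. Given an integer $N\ge1$,
set
\begin{gather*}
p=4n_0+10q+1,\qquad M=1024^p,\qquad \eta=2^{-N},\qquad
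\Lambda=M^3\eta^{-(q+1)},\\
\Gamma=\Lambda^2,\qquad \nu=\Lambda^{-3},\qquad \Omega=M\Gamma^2 .
\end{gather*}
We take $W=I_m$ and describe $A\bx=\bb$ as a list of equations. For unknowns $v$
and $o$, the \emph{gate} $o=\langle v\rangle$ stands for the two equations
\[
v'-v=0,\qquad o-v'+v=0,
\]
where $v'$ is a new unknown used only in this gate.

The unknowns are $x_1$, $u$, and a vector $\by\in\R^p$ of internal unknowns. The
latter are introduced, in order, by the $p$ \emph{internal equations}
\begin{align*}
&y_\ell=\langle u\rangle\quad\hbox{for each of the $2n_0$ literals $\ell$},
\qquad t_0=\nu,\\
&v_{ci}=y_{\ell(c,i)}+t_{c-1},\quad o_{ci}=\langle v_{ci}\rangle\quad(i=1,2,3),
\qquad t_c=o_{c1}+o_{c2}+o_{c3},
\end{align*}
for $c=1,\dots,q$. Each internal equation is multiplied by $\Omega$. Together they
read $\Omega(B\by+u\bh)=\Omega\nu\be$, where $B$ is unit lower triangular and $\be$
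is the unit vector of the equation for $t_0$. Next come the \emph{output equations}
\begin{align}
u&=0, \label{eqnO1}\\
\Gamma(y_\ell+y_{\bar\ell}-\eta u)&=0
 \quad\hbox{for each pair of opposite literals }\ell,\bar\ell, \label{eqnO2}\\
\Gamma o_{ci}&=0\quad\hbox{for all }c,i, \label{eqnO3}\\
\Gamma^2t_q+u&=0, \label{eqnO4}
\end{align}
which we write as $C\by+u\ba=\mathbf{0}$. The last equation is
\begin{equation} \label{eqnX}
x_1-u=1 .
\end{equation}

The rows (\ref{eqnO1}), the internal rows and (\ref{eqnX}) form a square triangular
matrix with nonzero diagonal. So every perturbation of size less than $1$ has full
column rank. The unperturbed system is consistent. Its solution has $x_1=1$ and
$t_0=v_{1i}=v_{1i}'=\nu$, and its other components are zero.

Now fix an $\epsilon$-perturbation with $\epsilon\le1/2$. When an internal equation
is solved for its new unknown, each of the at most three terms on the right is
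multiplied by a factor $\alpha$ satisfying
\begin{equation} \label{eqnAlpha}
1/3\le\alpha\le3,\qquad|\alpha-1|\le4\epsilon .
\end{equation}
In particular, a gate gives $o=\gamma v$, where the \emph{gain}
$\gamma=\alpha_1\alpha_2-\alpha_3$ depends only on the perturbation, and
\begin{equation} \label{eqnGain}
|\gamma|\le\alpha_1|\alpha_2-1|+|\alpha_1-1|+|\alpha_3-1|\le20\epsilon\le10 .
\end{equation}
Define
\[
F=\tilde C\tilde B^{-1},\qquad\bff=\tilde\ba-F\tilde\bh,\qquad
\bg=\tilde\nu F\be .
\]
Thus $\bff$ lists the left-hand sides of the perturbed output equations when the
perturbed internal equations are solved exactly with $u=1$ and with $\tilde\nu$
replaced by $0$. Likewise, $\bg$ lists them when these equations are solved exactly
with $u=0$.

\begin{lemma} \label{lemReg}
We have $\|\tilde B^{-1}\|_\infty\le9^p$ and $\|\bff\|_2\ge1/2$. The perturbed least
squares solution satisfies
\[
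\tilde u=-\frac{\bff^\T H\bg}{\bff^\T H\bff},\qquad
\Omega\,\|\tilde B\tilde\by+\tilde u\tilde\bh-\tilde\nu\be\|_2\le\|\bg\|_2,
\]
where $H$ is symmetric with eigenvalues in $[9/10,1]$.
\end{lemma}

\pf
In forward substitution with $\tilde B$, each new component is at most twice the
norm of the right-hand side plus $9$ times the largest earlier component. Hence
$\|\tilde B^{-1}\|_\infty\le2(1+9+\dots+9^{p-1})\le9^p$. Row (\ref{eqnO1}) gives
$\|\bff\|_2\ge1/2$. The matrix $\tilde C$ has at most $p$ rows, each with at most two
nonzero entries. Therefore
\[
\|F\|_2\le\tfrac32\Gamma^2\sqrt{2p}\cdot\sqrt p\,9^p\le\Omega/3 .
\]
Since $x_1$ occurs only in (\ref{eqnX}), that equation is satisfied exactly. Replace
$\by$ by the variable $\bw=\Omega(\tilde B\by+u\tilde\bh-\tilde\nu\be)$. The remaining
sum of squares is
\[
\|\bw\|_2^2+\|\Omega^{-1}F\bw+\bg+u\bff\|_2^2 .
\]
Its minimum over $\bw$ is $(\bg+u\bff)^\T H(\bg+u\bff)$, where
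$H=(I+\Omega^{-2}FF^\T)^{-1}$. This gives $\tilde u$ and the range of the eigenvalues.
Comparing the optimum with the point $\bw=\mathbf{0}$, $u=0$ gives the last bound. \epf

Let $\mu_c$ be the largest modulus of the gains of the three gates
$o_{ci}=\langle v_{ci}\rangle$, and let $\mu=\min_c\mu_c$. The next lemma shows that
$\mu$ controls $\bg$, and that $\bff$ controls $\mu$ when the formula is unsatisfiable.

\begin{lemma} \label{lemSignals}
We have $\|\bg\|_2\le1000^q\,\epsilon\nu(\Gamma+\Gamma^2\mu)$. If the formula is
unsatisfiable, then $\Gamma\mu\le10116\,\|\bff\|_2/\eta$.
\end{lemma}

\pf
In the computation of $\bg$, all $y_\ell$ vanish and $|t_0|\le3\nu$. By
(\ref{eqnAlpha}), $|o_{ci}|\le3\mu_c|t_{c-1}|$ and $|t_c|\le27\mu_c|t_{c-1}|$. Using
(\ref{eqnGain}) and $q\ge2$, we get
\[
|o_{ci}|\le180\cdot270^{q-1}\epsilon\nu,\qquad
|t_q|\le3\nu\cdot27\mu\cdot540\epsilon\cdot270^{q-2}.
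\]
Only the rows (\ref{eqnO3}) and (\ref{eqnO4}) contribute to $\bg$, and their
coefficients grow by at most the factor $3/2$. Hence
\[
\|\bg\|_2\le\|\bg\|_1\le270^q\epsilon\nu(3q\Gamma+\Gamma^2\mu),
\]
which implies the first claim.

Now consider the computation of $\bff$, where $u=1$ and $t_0=0$. Put
$\tau=2\|\bff\|_2/\Gamma$. The rows (\ref{eqnO3}) give $|o_{ci}|\le\tau$, and so
$|t_c|\le9\tau$ for every $c$. The rows (\ref{eqnO2}) give
$\frac32(|y_\ell|+|y_{\bar\ell}|)\ge(\eta-\tau)/2$. Thus in each pair of opposite
literals we can choose one with $|y_\ell|\ge(\eta-\tau)/6$. Declare the chosen
literals false.

If the formula is unsatisfiable, then some clause $c$ has three false literals. For
this clause and $i=1,2,3$,
\[
|v_{ci}|\ge\frac{\eta-\tau}{18}-27\tau\ge\frac{\eta}{18}-28\tau .
\]
Taking the gate whose gain has modulus $\mu_c\le10$, we obtain
\[
\tau\ge|o_{ci}|=\mu_c|v_{ci}|\ge\mu_c\eta/18-280\tau .
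\]
So $\mu\le\mu_c\le5058\,\tau/\eta$, which is the second claim. \epf

With these two lemmas, we can prove the main theorem.

\begin{theorem} \label{thmHard}
From a 3-SAT formula and an integer $N\ge1$, one can construct, in time polynomial in
$N$ and the length of the formula, a consistent problem {\rm(\ref{eqnWLS})} with
$W=I_m$ and the following properties. The dimensions do not depend on $N$. The nonzero
data are signed integer powers of $2$, and $A$ has at most four nonzero entries in each
row. Every perturbation of size less than $1$ has full column rank. Moreover,
$x_1=\|\bx\|_\infty=1$, and $\mathcal{K}_\infty\le5$ for $L=I_n$.
\begin{enumerate}
\item[\rm(a)] If the formula is unsatisfiable, then every $\epsilon$-perturbation with
$\epsilon\le1/2$ satisfies $\|\tilde\bx-\bx\|_\infty\le5\epsilon$ and $\tilde x_1>0$.
\item[\rm(b)] If the formula is satisfiable, then some $2^{-N}$-perturbation satisfies
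$\tilde x_1\le-2^N$.
\end{enumerate}
\end{theorem}

\pf
We use the system above, whose entries have $O(p+qN)$ bits. Only (a), (b) and the
bound on $\mathcal{K}_\infty$ remain to be proved.

(a) By Lemmas~\ref{lemReg} and~\ref{lemSignals},
\begin{equation} \label{eqnKey}
\Gamma+\Gamma^2\mu\le10118\,\Gamma\|\bff\|_2/\eta .
\end{equation}
Since $20236\cdot1000^q\le M$ and $\nu\Gamma=1/\Lambda$, it follows that
\[
|\tilde u|\le\frac{2\|\bg\|_2}{\|\bff\|_2}\le\frac{M\epsilon}{\Lambda\eta}
\le\frac{\epsilon}{M^2}.
\]
The perturbed equation (\ref{eqnX}) gives $\tilde x_1=\alpha+\alpha'\tilde u$, with
$\alpha$ and $\alpha'$ as in (\ref{eqnAlpha}). Hence $|\tilde x_1-1|\le5\epsilon$ and
$\tilde x_1>0$.

For the internal unknowns, $\mu\le10$ implies $\|\bg\|_2\le\Omega\epsilon\nu$. Using
$B\by=\nu\be$, we write
\[
\tilde B(\tilde\by-\by)=(\tilde B\tilde\by+\tilde u\tilde\bh-\tilde\nu\be)
+(\tilde\nu-\nu)\be-(\tilde B-B)\by-\tilde u\tilde\bh .
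\]
The infinity norms of the four terms are at most $\epsilon\nu$, $\epsilon\nu$,
$4\epsilon\nu$ and $\frac32\epsilon M^{-2}$. As $\nu\le M^{-2}$, we get
$\|\tilde\by-\by\|_\infty\le8\cdot9^pM^{-2}\epsilon\le\epsilon$. This proves (a).

Unsatisfiability was used only for (\ref{eqnKey}). If $\epsilon\le1/(20\Gamma)$, then
$\Gamma^2\mu\le\Gamma$, and (\ref{eqnKey}) holds for every formula. Therefore
$\mathcal{K}_\infty\le5$ in both cases.

(b) Fix a satisfying assignment. To \emph{open} a gate, multiply the coefficient of
$v'$ in its second equation by $1+\eta$. An open gate has gain $\eta$, and an
unperturbed gate has gain $0$. Open the gate of $y_\ell$ for every false literal
$\ell$. In each clause, open one gate $o_{ci}=\langle v_{ci}\rangle$ for which
$\ell(c,i)$ is true. This is an $\eta$-perturbation.

In the computation of $\bff$, we have $y_\ell=\eta$ for false literals and $y_\ell=0$
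for true ones. If $t_{c-1}=0$, the open gate of clause $c$ has input zero. By
induction, all $o_{ci}$ and $t_c$ vanish. So $\bff$ has the entry $1$ in the rows
(\ref{eqnO1}) and (\ref{eqnO4}), and is zero elsewhere.

In the computation of $\bg$, we have $t_c=\eta^c\nu$. The entry of $\bg$ in the row
(\ref{eqnO1}) is zero, and its entry in the row (\ref{eqnO4}) is
\[
\lambda=\Gamma^2\nu\eta^q=M^32^N .
\]
The remaining entries are nonnegative and sum to at most $\Gamma\nu\le\lambda$. Hence
$\bff^\T\bg=\lambda$ and $\|\bg\|_2\le2\lambda$. By Lemma~\ref{lemReg},
\[
\bff^\T H\bg\ge\lambda-\tfrac1{10}\cdot\sqrt2\cdot2\lambda\ge\lambda/2,\qquad
\bff^\T H\bff\le2 .
\]
Thus $\tilde x_1=1+\tilde u\le1-\lambda/4\le-2^N$. \epf

Relative perturbations commute with row scaling. So the large factors can be moved
into a diagonal $W$, which gives equivalent weighted instances with $|a_{ij}|\le1$.

The following corollary should be compared with Lemma~\ref{lemSquare}.

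\begin{corollary} \label{colHard}
Let $\pi$ be a polynomial with nonnegative integer coefficients, let
$\gamma=2^{\pi(m,n)}$, and let $L=I_n$ or $L=\be_1$. Unless {\rm P $=$ NP}, no
polynomial time algorithm can
\begin{enumerate}
\item[\rm(i)] approximate $\delta_\infty$ within the factor $\gamma$;
\item[\rm(ii)] approximate within the factor $\gamma$ the size of the smallest
perturbation that changes the sign of $x_1$; or
\item[\rm(iii)] given also $\epsilon$, compute an error bound $\hat{\mathcal{E}}$ with
$\mathcal{E}_\infty(\epsilon)\le\hat{\mathcal{E}}\le
\gamma\,\mathcal{E}_\infty(\gamma\epsilon)$.
\end{enumerate}
The same holds for randomized algorithms with bounded error unless
{\rm NP $\subseteq$ BPP}.
\end{corollary}

\pf
Take $N=\pi(m,n)+4$. The quantities in (i) and (ii) are at least $1/10$ in case (a) and
at most $1/(16\gamma)$ in case (b). For (iii), take $\epsilon=2^{-N}$. Then
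$\hat{\mathcal{E}}\le5\gamma/16$ in case (a) and $\hat{\mathcal{E}}\ge16\gamma$ in
case (b). \epf

\subsection{The componentwise radius}

For $L=\be_1$ the two radii coincide, so the componentwise radius of one component is
also hard to approximate. We now take $L=I_n$. Lemma~\ref{lemGrowth} then controls
the denominator $P_0$, which leads to a description of $\delta_c$ by the higher order
condition number
\[
\mathcal{R}=\max_{0\le k\le n}\ \max_{1\le j\le2n}\ \|P_k^{(j)}\|^{1/j}.
\]

\begin{theorem} \label{thmComp}
If $\bx$ has no zero component and $L=I_n$, then, for every symmetric and positive
definite $W$,
\[
\frac1{6\mathcal{R}}\le\delta_c\le\frac{18(n+1)}{\mathcal{R}} .
\]
\end{theorem}

\pf
If $\|\theta\|_\infty\le\epsilon<1/(6\mathcal{R})$, then
$|P_k(\theta)-1|\le\sum_{j\ge1}(\epsilon\mathcal{R})^j<1/5$ for all $k$. So $\tilde A$
has full column rank and $|P_k/P_0-1|<1/2$. This proves the lower bound.

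For the upper bound, let $\epsilon<\delta_c$ and $\theta\in[-\epsilon,\epsilon]^s$.
Split $P_k^{(j)}$ into the parts $P_{k,\alpha}$ that have degree
$\alpha_r\in\{0,1,2\}$ in the variables of column $r$, where
$\alpha_1+\dots+\alpha_{n+1}=j$. There are at most $(n+1)^j$ such parts.

Suppose that $\alpha$ has $i$ nonzero entries, so that $j-i$ of them equal $2$. To
extract $P_{k,\alpha}(\theta)$ from $P_k$, set the variables of the other columns to
zero. Then scale each of the $i$ columns by a parameter $t$, and take the coefficient
of $t$ or $t^2$. For a quadratic $\phi$, these coefficients are
\[
\tfrac12(\phi(1)-\phi(-1))\qquad\hbox{and}\qquad
\tfrac12(\phi(1)+\phi(-1))-\phi(0).
\]
Only points supported in these $i$ columns are used. Lemma~\ref{lemGrowth} therefore
gives
\[
|P_{k,\alpha}(\theta)|\le2^{j-i}\cdot\tfrac32\,6^i\le9^j .
\]
Hence $|P_k^{(j)}|\le(9(n+1))^j$ on $[-\epsilon,\epsilon]^s$. By homogeneity and
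Lemma~\ref{lemComplex}, $\mathcal{R}\le18(n+1)/\epsilon$. Let $\epsilon$ tend to
$\delta_c$. \epf

The theorem has a geometric form, which complements the negative result of
\cite{Rump99b} for real perturbations. Let $\delta_\C$ be the least
$\|\theta\|_\infty$ over the complex zeros of $P_0P_1\cdots P_n$. It is the relative
distance to the nearest complex problem in which $\tilde A^\T W\tilde A$ is singular
or a solution component vanishes.

\begin{corollary} \label{colComplex}
Under the assumptions of Theorem~\ref{thmComp},
\[
\frac{\delta_\C}{12n}\le\delta_c\le36(n+1)\,\delta_\C .
\]
\end{corollary}

\pf
If $\|\theta\|_\infty\le1/(2\mathcal{R})$, then $|P_k(\theta)-1|<1$ for all $k$. So
$\delta_\C\ge1/(2\mathcal{R})$. For $\theta$ in the unit polydisc, $P_k(t\theta)$ is a
product of at most $2n$ factors $1-t/t_i$ with $|t_i|\ge\delta_\C$. Hence
$|P_k^{(j)}(\theta)|\le(2n/\delta_\C)^j$, and $\mathcal{R}\le2n/\delta_\C$. Now apply
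Theorem~\ref{thmComp}. \epf

\section{An Accuracy Radius Estimator} \label{secEst}

The polynomials $P_k$ can have exponentially many terms, but their restrictions to a
line are easy to compute. We estimate $\mathcal{R}$ along a few random lines. This is
in the spirit of statistical condition estimation \cite{KL94}, except that all Taylor
coefficients of the numerators and the denominator are used.

\begin{algorithm} \label{alg}
Estimating $\delta_c$ with failure probability $\beta\in(0,1)$.
\rm
\begin{enumerate}
\item Repeat the following steps $\lceil(1+\ln2s)\ln(1/\beta)\rceil$ times.
\begin{enumerate}
\item Draw $\theta_1,\dots,\theta_s$ independently and uniformly from the unit circle.
Round $\theta$ to a point $\theta'$ of the unit polydisc with rational real and
imaginary parts and $\|\theta'-\theta\|_\infty\le\zeta=(6s^2)^{-2n}/(4n)$.
\item Evaluate $P_k(t\theta')$ for $k=0,\dots,n$ and $t=0,\dots,2n$.
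\item Obtain all the coefficients $P_k^{(j)}(\theta')$ by interpolation in $t$.
\end{enumerate}
\item Let $\hat{\mathcal{R}}$ be the largest value of $|P_k^{(j)}(\theta')|^{1/j}$,
$j\ge1$, found.
\item Return $\hat\delta=1/(66\,s\,\hat{\mathcal{R}})$.
\end{enumerate}
\end{algorithm}

\begin{theorem} \label{thmEst}
Under the assumptions of Theorem~\ref{thmComp}, with probability at least $1-\beta$,
\[
\hat\delta\le\delta_c\le1188\,(n+1)\,s\,\hat\delta .
\]
Consequently, for rational data, $\delta_c$ can be approximated within a factor
$O(ns)$, and so within $O(mn^2)$, in randomized polynomial time.
\end{theorem}

\pf
We always have $\hat{\mathcal{R}}\le\mathcal{R}$. Let $P=P_k^{(j)}$ attain the maximum
in the definition of $\mathcal{R}$. By Lemma~\ref{lemMahler}, with probability at least
$1-\beta$, some trial has $|P(\theta)|\ge(2es)^{-j}\|P\|$. Rounding changes each of the
at most $s^j$ monomials by at most $j\zeta$. Hence
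\[
|P(\theta')-P(\theta)|\le j\zeta s^j\|P\|\le\tfrac12(2es)^{-j}\|P\| .
\]
In that event, $\hat{\mathcal{R}}\ge\mathcal{R}/(4es)\ge\mathcal{R}/(11s)$, and the
bounds follow from Theorem~\ref{thmComp}.

Each component of $\theta'$ needs $O(n\log 2s)$ bits. A trial requires $O(n)$ matrix
products, $O(n^2)$ determinants of order $n$, and $n+1$ interpolations. All of these
can be computed exactly in polynomial time. For the factor $O(ns)$, it suffices to
compute the roots in Step~2 within a factor $2$. \epf

\section{A Finite Error Analysis of the Augmented System} \label{secAug}

We now show that first order information gives finite error bounds once the residual
is taken into account. Throughout this section, $W$ is diagonal and the solution $\bz$
of (\ref{eqnAug}) has no zero component.

For $\bl\in\R^{m+n}$, partition $G^{-1}\bl$ into $\bp\in\R^m$ and $\by\in\R^n$. Put
$\Delta A=\tilde A-A$ and $\Delta\bb=\tilde\bb-\bb$. Subtracting (\ref{eqnAug}) from
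its perturbed version gives the exact identity
\begin{equation} \label{eqnExact}
\bl^\T(\tilde\bz-\bz)=\bp^\T\Delta\bb-\bp^\T\Delta A\,\tilde\bx
-\tilde\bd^\T\Delta A\,\by .
\end{equation}
So the absolute condition number of $\bl^\T\bz$ and its usual upper bound are
\begin{align*}
K(\bl)&=\sum_{i,j}|a_{ij}|\,|p_ix_j+d_iy_j|+|\bp|^\T|\bb|,\\
U(\bl)&=|\bp|^\T|A|\,|\bx|+|\bd|^\T|A|\,|\by|+|\bp|^\T|\bb| .
\end{align*}
Let $\kappa=\max_kK(\be_k)/|z_k|$ be the componentwise condition number of $\bz$.
Scaling $\bb$ shows that $\kappa\ge1$.

The bound $U$ treats the two copies of $A$ in $G$ as independent. For symmetric
systems, ignoring the structure can overestimate the sensitivity by an arbitrary
factor \cite{Rump03}. Grcar \cite{Grcar10} exhibited a related cancellation in
normwise bounds for indefinite least squares. The following lemma bounds the loss in
our setting, independently of the dimensions and the weights.

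\begin{lemma} \label{lemTight}
For every $\bl$, we have $K(\bl)\le U(\bl)\le5\kappa K(\bl)$.
\end{lemma}

\pf
The triangle inequality gives
\begin{equation} \label{eqnU}
K(\bl)\le U(\bl)\le K(\bl)+2|\bd|^\T|A|\,|\by| .
\end{equation}
Since $K$ is a seminorm, $K(\bl')\le\kappa|\bl'|^\T|\bz|$ for every $\bl'$. Choose
$\bl'$ so that $G^{-1}\bl'$ has the blocks $\mathbf{0}$ and $\by$. Then $\bl'$ has the
blocks $A\by$ and $\mathbf{0}$, and we obtain
\begin{equation} \label{eqnAy}
|\bd|^\T|A|\,|\by|\le\kappa\,|\bd|^\T|A\by| .
\end{equation}

Let $\br=\bb-A\bx$. From
$d_i(A\by)_i-p_ir_i=\sum_ja_{ij}(p_ix_j+d_iy_j)-p_ib_i$, we get
\[
|\bd|^\T|A\by|\le K(\bl)+|\bp|^\T|\br| .
\]
To bound the last term, set $Z_{ij}=d_ia_{ij}x_j$, $\phi_i=|p_i/d_i|$ and
$\psi_j=|y_j/x_j|$. Then $\sum_iZ_{ij}=0$ and $\sum_jZ_{ij}=d_ib_i-d_ir_i$. Also
$d_ir_i>0$, because $W$ is diagonal. Since
$|\phi_i-\psi_j|\le|p_i/d_i+y_j/x_j|$, it follows that
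\[
|\bp|^\T|\br|=\sum_i\phi_id_ir_i
=\sum_i\phi_id_ib_i-\sum_{i,j}Z_{ij}(\phi_i-\psi_j)\le K(\bl).
\]
Thus $|\bd|^\T|A\by|\le2K(\bl)$, and (\ref{eqnU}) and (\ref{eqnAy}) give
$U(\bl)\le(1+4\kappa)K(\bl)$. \epf

The upper bounds in \cite[Section 4]{DLQ17} are obtained by maximizing the three terms
of $U$ separately over the selected components. Under the present assumptions, they
therefore exceed the exact condition numbers by at most the factor $15\kappa$, for
every $L$.

Let $\delta_*$ be the componentwise accuracy radius of $\bz$, defined in the same way
as $\delta_c$.

\begin{theorem} \label{thmAug}
Suppose that $W$ is diagonal and that $\bd$ and $\bx$ have no zero component. If
$\epsilon\le1/(10\kappa^2)$, then every $\epsilon$-perturbation has full column rank
and, for every $\bl$,
\begin{equation} \label{eqnValid}
(1-10\kappa^2\epsilon)\,\epsilon K(\bl)\le\max|\bl^\T(\tilde\bz-\bz)|
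\le(1+10\kappa^2\epsilon)\,\epsilon K(\bl),
\end{equation}
where the maximum is over all $\epsilon$-perturbations. Moreover,
\[
\frac1{10\kappa^2}\le\delta_*\le\frac{3(n+1)}{\kappa}.
\]
\end{theorem}

\pf
Write $\|\bw\|_c=\max_k|w_k/z_k|$. For all $\bl$ and $\bw$, Lemma~\ref{lemTight} gives
\begin{equation} \label{eqnRem}
|\bl^\T G^{-1}(\tilde G-G)\bw|\le\epsilon U(\bl)\|\bw\|_c
\le5\kappa\epsilon K(\bl)\|\bw\|_c .
\end{equation}
Taking $\bl=\be_k$ shows that $G^{-1}(\tilde G-G)$ has norm at most
$5\kappa^2\epsilon\le1/2$ with respect to $\|\cdot\|_c$. So $\tilde G$ is nonsingular.

The right-hand side of (\ref{eqnExact}) is its linear part, whose maximum modulus is
$\epsilon K(\bl)$, minus $\bl^\T G^{-1}(\tilde G-G)(\tilde\bz-\bz)$. Therefore
$\|\tilde\bz-\bz\|_c\le\epsilon\kappa+\frac12\|\tilde\bz-\bz\|_c$, that is,
\[
\|\tilde\bz-\bz\|_c\le2\epsilon\kappa<1/2 .
\]
This proves the lower bound on $\delta_*$. Substituting it into (\ref{eqnRem}) gives
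(\ref{eqnValid}).

For the upper bound, let $\epsilon<\delta_*$, and let
$\theta\in[-\epsilon,\epsilon]^s$ be supported in one column of $[A\ \bb]$. We have
$\det\tilde G/\det G=P_0$. By Cramer's rule for (\ref{eqnAug}), the function
\[
\phi(t)=P_0(t\theta)\left(\tilde z_k(t\theta)/z_k-1\right)
\]
is a polynomial of degree at most $2$. Since $\delta_*\le\delta_c$ for $L=I_n$,
Lemma~\ref{lemGrowth} gives $|\phi|\le3$ on $[-1,1]$. Hence $|\phi'(0)|\le3$. But
$\phi'(0)$ is the first order relative change of $z_k$. Summing over the $n+1$ columns
gives $\epsilon\kappa\le3(n+1)$. \epf

Cheung and Cucker \cite{CC13} showed that the componentwise condition number of a
randomly perturbed sparse square system is usually moderate. An estimate of the same
kind holds for $\kappa$, uniformly in the weights.

\begin{corollary} \label{colSmooth}
Under the assumptions of Theorem~\ref{thmAug}, multiply the nonzero entries of
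$[A\ \bb]$ by factors $1+\theta_i$, where the $\theta_i$ are independent and uniform
on $[-\sigma,\sigma]$ and $0<\sigma\le1/2$. With probability at least $1-\beta$, the
resulting problem satisfies these assumptions and has $\kappa\le\kappa_0$, where
\[
\kappa_0=\frac{16(m+n+1)s^2}{\beta\sigma}.
\]
For that problem, {\rm(\ref{eqnValid})} holds for all $\epsilon\le1/(10\kappa_0^2)$.
\end{corollary}

\pf
The denominator and the $m+n$ numerators in Cramer's rule for (\ref{eqnAug}) are nonzero
polynomials of degree at most $2$ in each $\theta_i$. Almost surely none of them
vanishes at $\theta$. Fix one of them and all variables except $\theta_i$. The
probability that $\theta_i$ lies within $\tau$ of a root is at most $2\tau/\sigma$.

Take $\tau=\beta\sigma/(2(m+n+1)s)$. With probability at least $1-\beta$, this happens
for no polynomial and no variable. Then all the logarithmic partial derivatives are at
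most $2/\tau$ in modulus. Since $|1+\theta_i|\le2$, we get $\kappa\le8s/\tau=\kappa_0$.
\epf

\section{An Example} \label{secEx}

The following example, which can be checked by hand, shows that the powers of $\kappa$
in Lemma~\ref{lemTight} and in (\ref{eqnValid}) are necessary. For $T\ge4$, let $W=I_3$
and
\[
A=\frac12\begin{bmatrix}1+T&1-T\\ 1-T&1+T\\ 2&2\end{bmatrix},\qquad
\bb=\begin{bmatrix}2\\2\\1\end{bmatrix}.
\]
The matrix $A$ maps $(1,1)^\T$ and $(1,-1)^\T$ to the orthogonal vectors $(1,1,2)^\T$
and $(T,-T,0)^\T$. We find $\bx=(1,1)^\T$ and $\bd=(1,1,-1)^\T$.

Firstly, let $\bl$ select $x_1$. Then
\[
\by=-\frac16(1,1)^\T-\frac1{2T^2}(1,-1)^\T,\qquad
\bp=\frac16(1,1,2)^\T+\frac1{2T}(1,-1,0)^\T .
\]
In the first two rows, $|p_ix_j+d_iy_j|\le1/T$ and $|a_{i1}|+|a_{i2}|=T$. The third row
and the vector $\bb$ each contribute $1$ to $K(\bl)$. Hence
\[
K(\bl)\le4,\qquad U(\bl)\ge|\bd|^\T|A|\,|\by|\ge T/4 .
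\]
By symmetry, the same holds for $x_2$. So $\mathcal{K}_\infty=\mathcal{K}_c\le4$ for
$L=I_2$, while the upper bounds of \cite{DLQ17} are at least $T/4$. These bounds are
therefore not tight in general.

Secondly, if $\bl$ selects $d_k$, then $\bp=d_k\bd/3$ and $\|\by\|_\infty\le1/3$. It
follows that $\kappa\le3T$. For $x_1$, we thus have $U(\bl)/K(\bl)\ge\kappa/48$, and
Lemma~\ref{lemTight} gives $\kappa\ge T/80$. So that lemma is sharp up to a constant.

Finally, add $\epsilon|a_{ij}|$ to each entry in the first two rows of $A$. The images
of $(1,1)^\T$ and $(1,-1)^\T$ become $(1+\epsilon T,1+\epsilon T,2)^\T$ and
$(T+\epsilon,-T-\epsilon,0)^\T$. Therefore
\[
\tilde x_1=\tilde x_2=1-\frac{\epsilon^2T^2}{(1+\epsilon T)^2+2}.
\]
For $\epsilon\le1/T$, the error in $x_1$ is at least $\kappa^2\epsilon/216$ times the
first order estimate $\epsilon K(\bl)$. So the range of validity $\kappa^{-2}$ in
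Theorem~\ref{thmAug} has the correct order. At $\epsilon=4/T$, the error exceeds $1/2$.
Thus $\delta_c\le4/T$ although $\mathcal{K}_c\le4$, which shows that $\mathcal{K}_c$
cannot replace $\mathcal{R}$ in Theorem~\ref{thmComp}.

\section*{Conclusion}

The mixed and componentwise condition numbers of the weighted least squares problem
have similar formulas, but their finite counterparts behave very differently. When the
data may have an exponentially wide range, the mixed radius and the radius of a single
component are NP-hard to approximate within $2^{\pi(m,n)}$ for every polynomial $\pi$.
This separates least squares from square linear systems. The componentwise radius of a
whole solution without zero components can be approximated within a polynomial factor
by a randomized algorithm. For diagonal weights and nonzero residual components, the
condition number $\kappa$ of the augmented solution certifies the first order theory up
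to perturbations of the optimal order $\kappa^{-2}$. We do not know whether the
randomization in Algorithm~\ref{alg} can be removed.

\end{document}
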